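# How Far Can Non-linearity Improve Transferability in Graph Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are often tested on attributes whose distribution has changed since training. Wei et al. studied this in the contextual stochastic block model by rotating the class means. They compared one non-linear model with one linear model, and left the regime of intermediate attribute strength open. We determine the best error exponent that *any* one-hop classifier can guarantee under such rotations, outside one critical window of the attribute dimension $m$. The answer has a phase transition in the regime they left open. Once the attributed information exceeds an explicit function of the structural information, all rotations up to a critical angle cost nothing in the exponent. The gain over both of their models can be an arbitrarily large factor. We prove three lower bounds on what this gain requires. It disappears in high dimension. It is unavailable to every model that thresholds a sum of scalar messages. Finally, by the Borsuk–Ulam theorem, it is unavailable to every layer with fewer than $m$ channels, whatever its readout. With exactly $m$ channels a strict gain is always possible, and there are examples where nearly the whole loss is recovered.

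## 1 Introduction

For node classification, linear propagation is often competitive with non-linear GNNs. Wei, Yin, Jia, Benson and Li [1] examined this in the contextual stochastic block model (CSBM) [2]. They also asked whether non-linearity helps when the class means are slightly rotated between training and testing. Their Theorem 3 states that a ReLU model and a linear model degrade equally when attributes are very weak, and that the ReLU model degrades less when attributes are very strong. The range

$$\Omega(|\log(p/q)|)\le \sqrt m\,\|\mu-\nu\|\le O(1)$$

is left open. Here $p,q$ are the edge probabilities and $\mu,\nu\in\mathbb R^m$ are the class means.

Both models first project each attribute onto the direction learned in training. However, the neighbors of a node are also an unlabeled sample from the test distribution, so they carry information about the rotation itself. Comparing the two models therefore does not show how much transferability is available.

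In this work, we keep the Gaussian attributes, the one-hop setting and the rotation shift of [1], and optimize over all classifiers. Informally, our conclusions are as follows.

- The optimal error exponent has an explicit formula in low dimension. In high dimension, nothing beats projection onto the training direction (Thm. 1).
- In low dimension, a whole range of rotations is free once the attributes pass a critical strength. When both kinds of information are weak, rotations up to angle $\alpha$ are asymptotically free exactly when $\sqrt m\|\mu-\nu\|\cos\alpha\ge|\log(p/q)|$ (Thm. 2).
- No model that thresholds a sum of scalar messages beats projection. This covers both models of [1] and single-head attention with a linear readout (Thm. 3).
- With an arbitrary readout, the least number of channels that beats projection is exactly $m$. The last channel can multiply the exponent by nearly $1/\cos^2\alpha$ (Thm. 4).

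For the parameters of one experiment in [1], every rotation up to $78^\circ$ is free. At that angle, both models of [1] keep less than 8% of the optimal exponent (Sec. 5).

### 1.1 More Related Works

Baranwal et al. [3] proved that graph convolution tolerates changes in $p$ and $q$ when the means stay fixed. Optimal messages and the value of depth have been studied without a shift [4, 5]. Later work on shifts in the CSBM analyzes the accuracy or calibration of specified convolutional models and proposes adaptation methods [6, 7, 8]. We know of no earlier minimax result for the rotation shift, and [1, Thm. 3] is the closest work.

For finitely many alternatives, it is classical that the minimax exponent is the least pairwise Chernoff information. Our first classifier follows the standard method of testing over a net [9, 10]. Feder and Merhav [11] studied in general when an unknown parameter costs nothing in the exponent. Learning a mixture from unlabeled data and then orienting it goes back at least to Castelli and Cover [12]. Our critical dimension has the scale of the spiked-covariance transition [13]. The new parts here are the identification of the worst rotation, matching exponents on both sides of that scale, and the architectural lower bounds.

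The Borsuk–Ulam theorem has been used to bound the width needed to distinguish all multisets or to approximate all set functions [14, 15, 16], and we borrow that idea. Those bounds grow with the number of aggregated elements. Ours concerns one statistical task, does not depend on the degree, and is exact.

## 2 Preliminaries

**Contextual stochastic block model.** There are $n$ nodes with independent uniform labels $Y_v\in\{\pm1\}$. Edges appear independently, with probability $p$ within a class and $q$ across classes. The two classes have attributes $\mathcal N(\mu,\mathrm{Id}/m)$ and $\mathcal N(\nu,\mathrm{Id}/m)$, where $m\ge2$. After centering and rescaling, $X_v\sim\mathcal N(Y_vz,\mathrm{Id})$. Put

$$r=\|z\|=\tfrac12\sqrt m\|\mu-\nu\|,\qquad h=\tfrac12|\log(p/q)|,\qquad \theta=\tanh h,\qquad \bar p=\tfrac{p+q}2,\qquad d=(n-1)\bar p .$$

Thus $r$ measures attributed information, $h$ measures structural information, and $d$ is the mean degree. Negating the neighbors' attributes exchanges heterophily and homophily, so we take $p>q$.

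**Rotation shift.** In training, $z=re_1$. Fix $\alpha\in(0,\pi/2)$. In testing, $z$ is an unknown point of the cap

$$K=\{z:\|z\|=r,\ z_1\ge r\cos\alpha\}.$$

**Error exponent.** A *one-hop classifier* $F$ is a measurable $\pm1$-valued function of $X_v$ and the multiset $\{X_u\}_{u\in\mathcal N_v}$. It may depend on every parameter except the test vector $z$. Let $P_{yz}$ be the law of its input given $Y_v=y$. Define

$$\xi(F)=\sup_{z\in K}\tfrac12\big[P_z(F\ne1)+P_{-z}(F\ne-1)\big],\qquad \mathcal E(F)=-\log\xi(F),\qquad \mathcal E^*=\sup_F\mathcal E(F).$$

Sums over $u$ run over $\mathcal N_v$, and $N=|\mathcal N_v|$. We write $\varphi$ for the standard Gaussian density and $G$ for a standard Gaussian variable, and set $\operatorname{sgn}0=-1$.

## 3 Hypothesis Testing and Non-linearity under a Rotation

Under $P_z$, each other node is independently a neighbor with probability $\bar p$. A neighbor's attribute has density

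$$f_z(x)=\tfrac{1+\theta}2\varphi(x-z)+\tfrac{1-\theta}2\varphi(x+z)=\varphi(x)e^{-\|z\|^2/2}\frac{\cosh(h+z^\top x)}{\cosh h}=f^0_z(x)\big(1+\theta\tanh z^\top x\big),\tag{1}$$

where $f_z^0$ is the balanced mixture. The even factor $f^0_z$ reveals the axis of $z$ and says nothing about the label. The second factor carries the label.

If $\|z\|=\|z'\|=r$, the divergence $1-\int\sqrt{f_zf_{z'}}$ depends on the pair only through $\rho=z^\top z'/r^2$. Call it $H(\rho)$, and set $I(r)=H(-1)$. With $T=\tanh(r^2+rG)$ and $\tau(r)=\mathbb ET^2$, Eq. (1) gives $I(r)=\mathbb E[1-\sqrt{1-\theta^2T^2}]$. We will use the bounds

$$\frac{\theta^2\tau(r)}2\le I(r)\le\frac{\theta^2\tau(r)}{1+\sqrt{1-\theta^2}},\qquad \frac{r^2}{1+r^2}\le\tau(r)\le r^2+r^4.\tag{2}$$

The lower bound on $\tau$ holds because the conditional mean of a label beats its best linear estimator. Moreover, $I(r)\sim\theta^2\tau(r)/2$ if $\theta\to0$ or $r\to0$.

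A classifier must separate $K$ from $-K$, which involves every $\rho\in[-1,-\cos2\alpha]$. Only the endpoints matter.

**Proposition 1 (The Worst Rotation).** *The function $H$ is strictly concave on $[-1,1]$. Hence its minimum on $[-1,-\cos2\alpha]$ is*

$$J=\min\{I(r),\,H(-\cos2\alpha)\}.$$

*Moreover,*

$$H(-\cos2\alpha)=\cos^2\alpha\,\Big(I(r)+\frac\kappa2\,r^4\sin^2\alpha\Big),\qquad \frac{e^{-r^2/2}}{4\cosh h}\le\kappa\le1,\tag{3}$$

*and $\kappa\to1$ as $r,h\to0$.*

Eq. (3) shows two competing effects. Tilting two hypotheses toward each other brings their means closer, which gives the factor $\cos^2\alpha$. It also separates their axes, which gives the term in $r^4$. A model that projects onto $e_1$ sees only the first effect.

## 4 Main Results on Transferability

We let $n\to\infty$. Unless stated otherwise, $p,q,r,m$ may depend on $n$.

**Assumption 1 (Moderate Information).** $p+q=o(1)$, $h=O(1)$ and $r=O(1)$.

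**Assumption 2 (Informative Neighborhood).** $a:=d\theta^2r^2\to\infty$.

The condition $r=O(1)$ is the limited-attribute regime of [1] and contains their open range. Assumption 2 is weaker than their separability condition, which reads $a=\omega(\log n)$. By (2) and (3), the quantities $dI(r)$, $dJ$ and $dI(r\cos\alpha)$ all have order $a$.

**Lemma 1.** *Under Assumptions 1 and 2, the Bayes error with $z$ known has exponent $(1+o(1))\,dI(r)$. With $z$ unknown, in every dimension,*

$$dI(r\cos\alpha)\le\mathcal E^*\le(1+o(1))\,dJ .$$

*The left bound is achieved by thresholding a sum of scalar messages that depend only on the first coordinate.*

We call $dI(r)$ the *oracle exponent* and $dI(r\cos\alpha)$ the *projection exponent*. Both bounds of Lemma 1 are attained.

**Theorem 1 (Optimal Transferability).** *Suppose that Assumptions 1 and 2 hold.*

- ***I. Low Dimension:*** *If $m=o(dr^4)$, then $\mathcal E^*\sim dJ$.*
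- ***II. High Dimension:*** *If $m=\omega(dr^4)$, then $\mathcal E^*\sim dI(r\cos\alpha)$.*

In case I, we call the shift *free* if $J=I(r)$. A single classifier then matches the oracle exponent for all rotations at once.

**Theorem 2 (Phase Transition).** *For each $h>0$, there is a unique $r_c(h)>0$ that solves*

$$\mathbb E\,\frac{\cosh2h-\cosh2rG}{\sqrt{\cosh2h+\cosh2rG}}=0,\tag{4}$$

*and $r_c(h)/h\to1$ as $h\to0$.*

- ***I. Subcritical Attributes:*** *If $r\le r_c(h)$, then $J<I(r)$ for every $\alpha$.*
- ***II. Supercritical Attributes:*** *If $r>r_c(h)$, there is $\alpha_c\in(0,\pi/2)$ such that $J=I(r)$ if and only if $\alpha\le\alpha_c$.*

*Furthermore, as $r,h\to0$,*

$$\frac J{I(r)}\sim\min\Big\{1,\ \cos^2\alpha\Big(1+\frac{r^2}{h^2}\sin^2\alpha\Big)\Big\},\qquad\frac{I(r\cos\alpha)}{I(r)}\to\cos^2\alpha.\tag{5}$$

The minimum in (5) equals 1 exactly when $r\cos\alpha\ge h$. So the scale $\sqrt m\|\mu-\nu\|\asymp|\log(p/q)|$, where the analysis of [1] stops, is a threshold of the problem itself. Far below it, no classifier improves on projection. Above it, the improvement reaches a factor $1/\cos^2\alpha$, even though $r\to0$.

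We next ask which architectures obtain this gain. Call a classifier *additive* if it has the form

$$F=\operatorname{sgn}\Big(g_0(X_v)+\sum_ug(X_v,X_u)\Big),$$

where $g_0$ and $g$ are real measurable functions that may depend on $n$. Both models of [1] are additive. So is one attention head with a linear readout, after multiplying by its softmax denominator.

**Theorem 3 (Additive Models).** *Under Assumptions 1 and 2, every additive classifier has $\mathcal E(F)\le(1+o(1))\,dI(r\cos\alpha)$.*

Thus non-linear messages alone do not suffice. A *layer of width $k$* also has a non-linear readout:

$$F=U_n\Big(X_v,\ N,\ \sum_ug(X_u)\Big).$$

Here $U_n$ is any measurable function. The message $g:\mathbb R^m\to\mathbb R^k$ does not depend on $n$, is locally Lipschitz, and has polynomial growth. For example, $g$ may be any ReLU network.

**Theorem 4 (Width Threshold).** *Fix $m\ge2$ and $r,h>0$. Let $d\to\infty$ with $p+q\to0$.*

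- ***I. Width Below $m$:*** *Every layer of width $k\le m-1$ has $\mathcal E(F)\le(1+o(1))\,dI(r\cos\alpha)$.*
- ***II. Width $m$:*** *Some layer of width $m$ has $\liminf\mathcal E(F)/d>I(r\cos\alpha)$.*
- ***III. Size of the Jump:*** *Let $\varepsilon>0$. If $r$ is small enough, and $h$ is small enough given $r$, some layer of width $m$ has $\liminf\mathcal E(F)/d\ge(1-\varepsilon)I(r)$.*

By Lemma 1, the widths $1,\dots,m-1$ all have the same optimal exponent. In case III, this is about a fraction $\cos^2\alpha$ of the oracle exponent, and one more channel raises the fraction to nearly 1. Without a shift, a single channel already attains the oracle exponent. The training exponent therefore gives no sign that the other channels are needed.

## 5 A Numerical Example

One synthetic experiment in [1] uses $\{p,q\}=\{9/\sqrt n,10/\sqrt n\}$, $m=10$ and $\|\mu-\nu\|=0.5$. Then $r^2=5/8$ and $\theta=1/19$, and Theorem 1.I applies. Take $\alpha=78^\circ$.

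By (2) and $\tau\le1$, we have $I(r)<0.0014$. By (3), $\kappa>0.18$, so $\frac\kappa2r^4\cos^2\alpha>0.0015>I(r)$. Hence $J=I(r)$ and the shift is free.

On the other hand, (2) gives $\tau(r\cos\alpha)<0.028$ and $\tau(r)\ge5/13$, so $I(r\cos\alpha)<0.08\,I(r)$. Asymptotically, every additive model and every layer with at most nine channels keeps less than 8% of the optimal exponent.

## 6 Conclusion

Non-linearity can remove the entire cost of a rotation from the error exponent. For a message-passing layer, any gain over projection requires a non-linear readout and at least $m$ channels.

Our results concern worst-case exponents of one-hop classifiers. They do not compute the ratio of error increments between the two particular models of [1], and they do not restrict methods that retrain on the whole test graph. The window $m\asymp dr^4$ remains open, as does Theorem 4.I for messages that vary with $n$.

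## References

[1] R. Wei, H. Yin, J. Jia, A. R. Benson, P. Li. Understanding non-linearity in graph neural networks from the Bayesian-inference perspective. NeurIPS, 2022. arXiv:2207.11311.

[2] Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. NeurIPS, 2018.

[3] A. Baranwal, K. Fountoulakis, A. Jagannath. Graph convolution for semi-supervised classification: improved linear separability and out-of-distribution generalization. ICML, 2021.

[4] A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. NeurIPS, 2023.

[5] A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.

[6] Q. Zhu, Y. Jiao, N. Ponomareva, J. Han, B. Perozzi. Explaining and adapting graph conditional shift. arXiv:2306.03256.

[7] W. Bao et al. Matcha: mitigating graph structure shifts with test-time adaptation. arXiv:2410.06976.

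[8] A. Bahi. When does distribution shift break graph neural networks calibration? arXiv:2607.10804.

[9] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist., 2006.

[10] A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. Electron. J. Statist., 2015.

[11] M. Feder, N. Merhav. Universal composite hypothesis testing: a competitive minimax approach. IEEE Trans. Inform. Theory, 2002.

[12] V. Castelli, T. Cover. On the exponential value of labeled samples. Pattern Recognition Letters, 1995.

[13] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab., 2005.

[14] G. Corso, L. Cavalleri, D. Beaini, P. Liò, P. Veličković. Principal neighbourhood aggregation for graph nets. NeurIPS, 2020.

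[15] E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, I. Posner. Universal approximation of functions on sets. JMLR, 2022.

[16] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[17] M. Talagrand. A new look at independence. Ann. Probab., 1996.

[18] A. D. Barbour, P. Hall. On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc., 1984.

[19] J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer, 2003.

[20] V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. Bernoulli, 2016.

## A Preliminaries

### A.1 Notations and Cited Results

Write $r_0=r\cos\alpha$, $r_1=r\sin\alpha$, $b=dr^4$ and $x=(x_1,x_\perp)$. Constants $c,C>0$ may depend on $\alpha$ and on the bounds in Assumption 1. The abbreviation w.h.p. means with probability tending to one. We use four published results.

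- **(R1) Talagrand's inequality [17].** If $\Psi$ is convex and $L$-Lipschitz, and $\epsilon$ is a vector of independent uniform signs, then $\mathbb P(|\Psi(\epsilon)-\operatorname{med}\Psi|\ge t)\le4e^{-t^2/(16L^2)}$.
- **(R2) Poisson approximation [18].** The total variation distance between $\mathrm{Bin}(n,s)$ and $\mathrm{Poi}(ns)$ is at most $s$.
- **(R3) Borsuk–Ulam [19].** Let $k\le j$. A continuous map from a closed ball centered at $0\in\mathbb R^j$ to $\mathbb R^k$ that is odd on the boundary has a zero.
- **(R4) Prohorov's theorem, multivariate form (see [20]).** Suppose i.i.d. vectors have finite nonsingular covariance, and some partial sum has a nonzero absolutely continuous component. Then the central limit theorem holds in total variation.

### A.2 Concentration and Change of Measure

Independence of the $n-1$ potential neighbors gives, under $P_z$,

$$\log\mathbb E\exp\Big(\lambda\sum_u\zeta(X_u)-\lambda d\!\int\!\zeta f_z\Big)\le d\int(e^{\lambda\zeta}-1-\lambda\zeta)f_z.\tag{6}$$

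If $\zeta$ has bounded sub-exponential norm, a deviation of size $dt$ therefore has probability at most $2e^{-cd\min(t,t^2)}$.

**Removing the center attribute.** Let $P'_z$ be $P_z$ with $X_v$ replaced by an independent standard Gaussian vector. For $s>1$, Hölder's inequality gives

$$P'_z(A)\le e^{sr^2/2}P_z(A)^{1-1/s}.$$

Take $s=\sqrt a$. An upper bound of order $a$ on the exponent under $P'$ then holds under $P$ up to $o(a)$. *In all lower bounds on errors, we make this replacement and drop the prime.*

**Tilting.** Given a function $\psi$, put $\eta=\int(1-e^{-\psi})f_z$. The *tilt of $P_z$ by $\psi$* is the law $Q$ with

$$\frac{dP_z}{dQ}=(1-\bar p\eta)^{n-1}\exp\sum_u\psi(X_u).\tag{7}$$

Under $Q$, each node is a neighbor with probability $\bar p(1-\eta)/(1-\bar p\eta)$, and neighbor attributes have density proportional to $f_ze^{-\psi}$. Markov's inequality gives

$$P_z\Big(\sum_u\psi(X_u)\le-t\Big)\le e^{-t-d\eta}.\tag{8}$$

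**Lemma A.1.** *Suppose that $0\le\eta=O(a/d)$, $\int\psi e^{-\psi}f_z\ge0$ and $\int\psi^2e^{-\psi}f_z=O(a/d)$. If $Q(A)$ is bounded away from zero, then $P_z(A)\ge e^{-d\eta-o(a)}$.*

*Proof.* Under $Q$, the sum in (7) has nonnegative mean and variance $O(a)$. So it exceeds $-a^{2/3}$ w.h.p. Also $(1-\bar p\eta)^{n-1}=e^{-d\eta-o(a)}$. Now integrate (7) over $A$. ∎

**Lemma A.2.** *Let $\|z\|=\|z'\|$ and $\psi=\frac12\log(f_z/f_{z'})$. Then*

$$\eta=1-\int\sqrt{f_zf_{z'}},\qquad\int\psi e^{-\psi}f_z=0,\qquad\int\psi^2e^{-\psi}f_z\le2\eta.$$

*With the center attribute removed, the tilt of $P_z$ by $\psi$ equals the tilt of $P_{z'}$ by $-\psi$.*

*Proof.* We have $e^{-\psi}f_z=\sqrt{f_zf_{z'}}=e^\psi f_{z'}$. The reflection exchanging $z$ and $z'$ preserves this function and negates $\psi$. Finally, $\psi^2\le(e^{\psi/2}-e^{-\psi/2})^2$, so the last integral is at most $\int(\sqrt{f_z}-\sqrt{f_{z'}})^2=2\eta$. ∎

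## B Proof of Proposition 1

Let $s(t)=\sqrt{\cosh t}$ and $B=1-H$. Let $G,G'$ be standard Gaussians with correlation $\rho$. Eq. (1) and Gaussian integration by parts give

$$B^{(j)}(\rho)=\frac{e^{-r^2/2}}{\cosh h}\,r^{2j}\,\mathbb E\big[s^{(j)}(h+rG)\,s^{(j)}(h+rG')\big],\qquad j=0,1,2.\tag{9}$$

Since $s''=s\,(\frac12-\frac14\tanh^2)$, we have $\frac14\le s''\le\frac s2$. As $B\le1$, it follows that

$$\frac{e^{-r^2/2}}{4\cosh h}\le\frac{4B''(\rho)}{r^4}\le1 .$$

In particular, $H$ is strictly concave. As $r,h\to0$, we have $s''(h+rG)\to\frac12$ in $L^2$, so $4B''/r^4\to1$ uniformly in $\rho$.

Since $H(1)=0$, the remainder formula for linear interpolation gives

$$H(\rho)=\tfrac{1-\rho}2I(r)+\tfrac{1-\rho^2}2B''(\rho')$$

for some $\rho'\in(-1,1)$. Put $\rho=-\cos2\alpha$ and $\kappa=4B''(\rho')/r^4$. ∎

## C Proof of Lemma 1

**Upper bound on $\mathcal E^*$.** Choose $z\in K$ and $z'\in-K$ with divergence $J$. One of the pairs $\pm re_1$ and $\pm r_0e_1+r_1e_2$ works. Under their common tilt from Lemma A.2, one of the events $\{F\ne1\}$ and $\{F\ne-1\}$ has probability at least $1/2$. Lemma A.1 gives $\xi(F)\ge e^{-dJ-o(a)}$.

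**Lower bound on $\mathcal E^*$.** Use $F=\operatorname{sgn}\sum_u\ell(X_{u,1})$, with the sum-product message (cf. [4])

$$\ell(t)=\frac12\log\frac{\cosh(h+r_0t)}{\cosh(h-r_0t)}=\operatorname{artanh}(\theta\tanh r_0t).$$

We also regard $\ell$ as a function of $x$ through $x_1$. It is odd, strictly increasing and less than $h$. Hence

$$\eta(z):=\int(1-e^{-\ell})f_z=1-\frac{\mathbb E\cosh(h-\ell(z_1+G))}{\cosh h}\tag{10}$$

is strictly increasing in $z_1$. It equals $I(r_0)$ at $z_1=r_0$. By (8) and symmetry, $\xi(F)\le e^{-dI(r_0)}$.

The same two arguments with $\alpha=0$ give the oracle exponent. ∎

## D Proof of Theorem 1

It suffices to prove each claim along a further subsequence of any subsequence. We may therefore assume that one of the listed cases holds.

### D.1 Low Dimension

By Lemma 1, we only need to construct classifiers. We bound the error under $P_z$, counting ties as errors. The bound under $P_{-z}$ is symmetric.

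**Case 1: $r=O(\theta)$.** Here $m=o(a)$. Choose $\varepsilon\to0$ so slowly that $m\log(3/\varepsilon)=o(a)$. Let $\mathcal Z\subset K$ be an $\varepsilon r$-net of size at most $(3/\varepsilon)^m$, and set

$$F=\operatorname{sgn}\Big(\max_{z'\in\mathcal Z}\sum_u\log\cosh(h+z'^\top X_u)-\max_{z'\in\mathcal Z}\sum_u\log\cosh(h-z'^\top X_u)\Big).$$

Pick $\bar z\in\mathcal Z$ with $\|z-\bar z\|\le\varepsilon r$. By (1), $f_{\bar z}\ge c\varphi$ and $\int f_zf_{z'}/\varphi=\cosh z^\top z'+\theta^2\sinh z^\top z'$. The mean value theorem then gives

$$\chi^2:=\int\frac{(f_z-f_{\bar z})^2}{f_{\bar z}}\le C\|z-\bar z\|^2(r^2+\theta^2)\le C\varepsilon^2J .$$

An error implies that $\sum_u\psi(X_u)\le0$ for some $z'\in\mathcal Z$, where $\psi=\frac12\log(f_{\bar z}/f_{-z'})$. Let $H_0$ be the divergence between $f_{\bar z}$ and $f_{-z'}$. Proposition 1 gives $H_0\ge J$. By Cauchy–Schwarz,

$$\int(1-e^{-\psi})f_z\ge H_0-\chi\sqrt{2H_0}\ge(1-C\varepsilon)J .$$

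Now (8) and a union bound give $\mathcal E(F)\ge(1-o(1))\,dJ$.

**Case 2: $\theta=o(r)$.** Here $\theta\to0$ and $a+m=o(b)$. Choose $\varepsilon\to0$ with $a+m=o(\varepsilon^2b)$. Set

$$W=\frac1d\sum_u(X_{u,1}X_u-e_1),\qquad\hat z=\frac{rW}{\|W\|},\qquad F=\operatorname{sgn}\sum_u\tanh\hat z^\top X_u,$$

with $\hat z=re_1$ if $W=0$. Note that $\mathbb EW=z_1z$. Consider the event

$$\|W-z_1z\|\le\varepsilon r^2,\qquad\Big\|\sum_uX_uX_u^\top\Big\|\le Cd,\qquad\sum_u\tanh^2z^\top X_u\ge(1-\varepsilon)d\tau(r).$$

Apply (6) over a $1/4$-net of the sphere for the first two conditions, and the multiplicative Chernoff bound for the third. The event fails with probability at most $C^me^{-c\varepsilon^2b}=e^{-\omega(a)}$. On the event, $\|\hat z-z\|\le C\varepsilon r$.

Both the event and $\hat z$ depend only on the unordered pairs $\{X_u,-X_u\}$. Condition on these pairs, choose representatives $\tilde X_u$, and write $X_u=\epsilon_u\tilde X_u$. Put $T_u=\tanh z^\top\tilde X_u$ and $\hat T_u=\tanh\hat z^\top\tilde X_u$. By (1), the signs $\epsilon_u$ are independent with means $\theta T_u$.

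On the event, $\|T-\hat T\|^2\le C\varepsilon^2dr^2=o(\|T\|^2)$. Hoeffding's inequality bounds the conditional error by

$$\exp\Big(-\frac{\theta^2(T^\top\hat T)^2}{2\|\hat T\|^2}\Big)\le\exp\big(-(1-o(1))\,d\theta^2\tau(r)/2\big).$$

Since $\theta^2\tau(r)/2\sim I(r)\ge J$, this proves case I.

### D.2 High Dimension

By Lemma 1, we must show that $\xi(F)\ge e^{-dI(r_0)-o(a)}$ for every $F$.

**Case 1: $r=o(\theta)$.** Here $r\to0$, and (3) gives $J\sim\cos^2\alpha\,I(r)\sim I(r_0)$. Lemma 1 finishes this case.

In the other cases, $\theta=O(r)$. Put $M=m-1$. Draw $w$ uniformly from $\{\pm M^{-1/2}\}^M$ and let $z=(r_0,r_1w)$. We bound the errors under the mixtures $\bar P_y=\mathbb E_wP_{yz}$.

**Case 2: $\theta=O(r)$ and $\theta\ge c$.** Here $a\asymp d$ and $d=o(M)$. Let $Q$ be the common tilt of $P_{r_0e_1}$ and $P_{-r_0e_1}$. Under $Q$, the vectors $X_{u,\perp}$ are standard Gaussian and independent of the first coordinates. We have

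$$Z_y:=\frac{d\bar P_y}{dP_{yr_0e_1}}=\mathbb E_\sigma\prod_{j=2}^me^{-t^2/2}\cosh\Big(\frac t{\sqrt N}\sum_u\sigma_uX_{u,j}\Big),\qquad t^2=\frac{Nr_1^2}M .$$

Here $\sigma$ is the vector of neighbor labels, drawn from its law given $y$ and the first coordinates.

Condition on $N\le2d$ and on the first coordinates. Jensen's inequality and $\log\cosh x\ge x^2/2-x^4/12$ give

$$\mathbb E_Q\log Z_y\ge-Mt^4/4=-o(a).$$

Also $\mathbb E_Q(\log Z_y)_+\le\mathbb E_QZ_y=1$. By Markov's inequality, $Z_y\ge e^{-o(a)}$ w.h.p. under $Q$.

Choose $y$ with $Q(F\ne y)\ge1/2$. Apply Lemma A.1 to $P_{yr_0e_1}$ and the event $\{F\ne y,\ Z_y\ge e^{-o(a)}\}$. This gives the required bound on $\bar P_y(F\ne y)$.

**Case 3: $\theta=O(r)$ and $\theta\to0$.** The loss $Mt^4$ above may now exceed $a$. We instead use a reference law that keeps the even factor of (1).

Condition on $N$ with $|N-d|\le d^{2/3}$, which holds w.h.p. Let $P^0$ be the joint law of $w$ and $N$ samples from $f_z^0$. Write $\langle\cdot\rangle$ for the posterior average over $w$ under $P^0$, or over two independent posterior samples $w,w'$. Define

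$$T_u=\tanh z^\top X_u,\qquad\bar T_u=\tanh r_0X_{u,1},\qquad D=T-\bar T,$$

and let $D'$ correspond to $w'$. By (1),

$$Z_y:=\frac{d\bar P_y}{dP^0}=\Big\langle\prod_u(1+y\theta T_u)\Big\rangle .$$

The two errors sum to at least $\mathbb E_{P^0}\min(Z_1,Z_{-1})$. By symmetry, it suffices to show that, w.h.p. under $P^0$,

$$\log Z_1\ge-N\theta^2\tau(r_0)/2-o(a).\tag{11}$$

*Step 1: typical posterior samples.* Under $P^0$, $T_u$ is the conditional mean of the label of $u$ given $(X_u,w)$, and $\bar T_u$ is its conditional mean given $X_{u,1}$. Hence $\mathbb E\bar T_uD_u=0$. The fourth moments of $\bar T_u$ and $D_u$ are $O(r^4)$. By Chebyshev's inequality, w.h.p. $\|\bar T\|^2=N\tau(r_0)+o(Nr^2)$ and the true $w$ lies in

$$\mathcal W=\{w:\ |\bar T^\top D|\le N^{2/3}r^2,\ \|D\|^2\le CNr^2\}.$$

The true $w$ is itself a posterior sample, so $\langle1_{\mathcal W}\rangle\ge1/2$ w.h.p.

*Step 2: two posterior samples are nearly orthogonal.* We claim that, w.h.p.,

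$$\langle e^{\theta^2D^\top D'}\rangle\le e^{o(a)}.\tag{12}$$

Let $R$ be the law with density $f^0_{r_0e_1}$. For a single sample, put $\zeta=r_1w^\top x_\perp$ and $L_w=f_z^0/f^0_{r_0e_1}$. The addition formulas give

$$L_w=e^{-r_1^2/2}(\cosh\zeta+\bar T\sinh\zeta),\qquad L_wD=e^{-r_1^2/2}(1-\bar T^2)\sinh\zeta .$$

Also $|D|\le\min(2,|\zeta|)$. With $\gamma=r_1^2w^\top w'$, we obtain

$$\begin{aligned}\mathbb E_RL_wL_{w'}&=\cosh\gamma+\tau(r_0)\sinh\gamma,\\ \mathbb E_RL_wL_{w'}DD'&=\mathbb E_R(1-\bar T^2)^2\cdot\sinh\gamma,\\ \mathbb E_RL_wL_{w'}(DD')^2&\le Cr^4 .\end{aligned}$$

Set $\lambda=\max\{\theta^2,r^2\sqrt{b/M}\}$, so that $\lambda\to0$ and $\lambda=O(r^2)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_RL_wL_{w'}e^{\lambda DD'}\le\exp(\beta\gamma+C\gamma^2+C\lambda^2r^4),$$

where $\beta=O(r^2)$ does not depend on $w,w'$.

Under the prior, $\gamma$ is centered and sub-Gaussian with variance proxy $r^4/M$, and $Nr^4/M\to0$. By Cauchy–Schwarz, $\mathbb Ee^{N\beta\gamma+CN\gamma^2}\le2e^{Cb^2/M}$. Let $Z_0=\mathbb E_w\prod_uL_w(X_u)$. Then

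$$\mathbb E_{P^0}\big[Z_0\langle e^{\lambda D^\top D'}\rangle\big]=\mathbb E_{w,w'}\big(\mathbb E_RL_wL_{w'}e^{\lambda DD'}\big)^N\le2e^{Cb^2/M+Cb\lambda^2}.$$

Also $\mathbb E_{P^0}Z_0^{-1}=1$. Apply Markov's inequality to both expectations, and then Jensen's inequality with exponent $\theta^2/\lambda\le1$. Since $\theta^2b=ar^2$, w.h.p.

$$\log\langle e^{\theta^2D^\top D'}\rangle\le Ca\sqrt{b/M}+Car^2\lambda+\sqrt a=o(a).$$

This proves (12).

*Step 3: random signs.* Replace each $X_u$ by $\epsilon_uX_u$, with independent uniform signs. This preserves $P^0$, the posterior and $\mathcal W$. It multiplies $T_u$, $\bar T_u$ and $D_u$ by $\epsilon_u$. Fix data satisfying Steps 1 and 2, and put

$$\Psi(\epsilon)=\log\big\langle1_{\mathcal W}\exp(\theta\epsilon^\top D-\theta^2\|D\|^2/2)\big\rangle .$$

The bounds $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ give

$$\mathbb E_\epsilon e^\Psi\ge\tfrac12e^{-C\theta^2a}=e^{-o(a)},\qquad\mathbb E_\epsilon e^{2\Psi}\le\langle e^{\theta^2D^\top D'}\rangle\le e^{o(a)}.$$

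By the Paley–Zygmund inequality, $\Psi\ge-o(a)$ with probability at least $e^{-o(a)}$. The function $\Psi$ is convex and $C\sqrt a$-Lipschitz. So (R1) shows first that its median is at least $-o(a)$, and then that $\Psi\ge-o(a)$ w.h.p.

Finally, restrict the average defining $Z_1$ to $\mathcal W$, and use $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$. For the flipped data,

$$\log Z_1\ge\theta\epsilon^\top\bar T-\theta^2\|\bar T\|^2/2+\Psi(\epsilon)-o(a).$$

The first term has mean zero and variance $O(a)$. This proves (11). Since $N\theta^2\tau(r_0)/2\sim dI(r_0)$, case II follows. ∎

## E Proof of Theorem 2

We have

$$2\sinh(h+t)\sinh(h-t)=\cosh2h-\cosh2t,\qquad2\cosh(h+t)\cosh(h-t)=\cosh2h+\cosh2t.$$

By (9), $-H'(-1)$ is therefore a positive multiple of the left side of (4).

With $A=\cosh2h$, the function $y\mapsto(A-y)/\sqrt{A+y}$ decreases strictly to $-\infty$ on $[1,\infty)$. So the left side of (4) decreases continuously and strictly in $r$, from a positive value to $-\infty$. This gives a unique $r_c$.

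For $r=th$ with $t$ fixed and $h\to0$, the left side of (4) divided by $h^2$ tends to $\sqrt2(1-t^2)$. Hence $r_c/h\to1$.

If $r\le r_c$, then $H'(-1)\le0$, and strict concavity makes $H$ strictly decreasing. If $r>r_c$, then $H$ first increases and ends at $H(1)=0$. By strict concavity, it returns to the level $H(-1)$ at exactly one point of $(-1,1)$. Write that point as $-\cos2\alpha_c$.

Eq. (5) follows from (3) and $I(r)\sim h^2r^2/2$. ∎

## F Proof of Theorem 3

For a unit vector $w\perp e_1$ and $y=\pm1$, let $z_w^y=yr_0e_1+r_1w\in yK$. Let $Q_w^y$ be the tilt of $P_{z_w^y}$ by $y\ell$, and put $\tilde f_w^y=f_{z_w^y}e^{-y\ell}$. The tilt depends only on $x_1$. So Lemma A.2, for the pair $\pm r_0e_1$, shows that Lemma A.1 applies with $\eta=I(r_0)$. By (1),

$$\tilde f_w^y+\tilde f_{-w}^y=\frac{2e^{-r^2/2}}{\cosh h}\,\varphi(x)\cosh(r_1w^\top x)\sqrt{\cosh(h+r_0x_1)\cosh(h-r_0x_1)}.\tag{13}$$

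**The right side does not depend on $y$.**

Fix $w$. In each of the four laws $Q^y_{\pm w}$, replace the degree by a Poisson variable with the same mean. By (R2), this changes probabilities by at most $\bar p=o(1)$. The neighbor attributes now form Poisson processes whose intensities are a common multiple of $\tilde f^y_{\pm w}$.

Fix a common value of $X_v$, and let $S^y_{\pm w}$ be independent copies of the classifier's score under the four laws. By (13) and superposition, $S^1_w+S^1_{-w}$ and $S^{-1}_w+S^{-1}_{-w}$ have the same law. Therefore

$$1=\mathbb P(S^1_w+S^1_{-w}\le0)+\mathbb P(S^{-1}_w+S^{-1}_{-w}>0)\le\sum_{\pm}\big[\mathbb P(S^1_{\pm w}\le0)+\mathbb P(S^{-1}_{\pm w}>0)\big].$$

Average over $X_v$. The classifier errs with probability at least $1/4-o(1)$ under one of the four tilts. Lemma A.1 completes the proof. ∎

## G Proof of Theorem 4

In this section, constants may also depend on $m,r,h$.

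### G.1 Width Below $m$

**Two tilts with the same mean message.** Write the points of the ball of radius 2 in $e_1^\perp\cong\mathbb R^{m-1}$ as $sw$, with $0\le s\le2$ and $\|w\|=1$. Define

$$\phi^y_{sw}=\begin{cases}f_{yr\cos(s\alpha)e_1+r\sin(s\alpha)w},&0\le s\le1,\\ f_{z_w^y}\,e^{-(s-1)y\ell},&1\le s\le2.\end{cases}$$

Each function describes a tilt of some $P_z$ with $z\in yK$.

The function $t\mapsto\int(1-e^{-ty\ell})f_{z_w^y}$ is concave and vanishes at $0$. At $t=1$, it has value $I(r_0)$ and derivative zero. Its derivative is thus nonnegative on $[0,1]$. So all these tilts satisfy Lemma A.1 with $\eta\le I(r_0)$. The reflection $x_1\mapsto-x_1$ shows that $\phi^1_{sw}$ and $\phi^{-1}_{sw}$ have equal mass.

The map

$$\Gamma(sw)=\int g\,(\phi^1_{sw}-\phi^{-1}_{sw})\in\mathbb R^k$$

is continuous. By (13), it is odd on the boundary $s=2$. Since $k\le m-1$, it has a zero by (R3). Let $Q^{1},Q^{-1}$ be the tilts at that zero, which does not depend on $n$. Under these tilts, $(X_v,N)$ has the same law and the messages have the same mean $\bar g$.

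**No readout separates them.** Let $V$ be the span of $\{g(x)-g(0)\}$, and let $j=\dim V$. If $j=0$, the input of $U_n$ has the same law under both tilts. Suppose $j\ge1$. Both attribute densities are positive and $g$ is continuous, so both message covariances are nonsingular on $V$.

For each proper subspace $V'\subset V$, the range of the Jacobian $Dg(x)$ leaves $V'$ on a set of positive measure. Otherwise the locally Lipschitz map $g$ would be constant modulo $V'$. By induction and Fubini's theorem, the map $(x^1,\dots,x^j)\mapsto\sum_ig(x^i)$ has Jacobian of rank $j$ on a set of positive measure. By the coarea formula, the centered sum of $j$ messages has a nonzero absolutely continuous component on $V$.

Now (R4) applies. Given $N\to\infty$, the vector $N^{-1/2}\sum_u(g(X_u)-\bar g)$ converges in total variation under each tilt to a nondegenerate centered Gaussian on $V$. These two Gaussians have positive overlap. Hence, for every choice of $U_n$ and all large $n$,

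$$Q^1(F\ne1)+Q^{-1}(F\ne-1)\ge c .$$

Lemma A.1 proves case I.

### G.2 Width $m$

Take $g(x)=(\ell(x_1),\ \mathrm{ReLU}(x_1)\,x_\perp)$, and write $\sum_ug(X_u)=(S_1,S_\perp)$. By (1), $\int\mathrm{ReLU}(x_1)\,x_\perp\tilde f_w^y=A_yw$, where

$$A_y=\frac{r_1e^{-r_0^2/2}}{\cosh h}\int_0^\infty t\,\varphi(t)\sqrt{\cosh(h+r_0t)\cosh(h-r_0t)}\,\tanh(h+yr_0t)\,dt .$$

For $t>0$, we have $\tanh(h+r_0t)>|\tanh(h-r_0t)|$. Thus $A_1>|A_{-1}|$. For a constant $\delta>0$, define

$$F=\begin{cases}\operatorname{sgn}S_1,&|S_1|>\delta d,\\ \operatorname{sgn}\big(\|S_\perp\|-d(A_1+|A_{-1}|)/2\big),&|S_1|\le\delta d.\end{cases}$$

Fix $y$ and $z\in K$, and let $Q$ be the tilt of $P_{yz}$ by $y\ell$. By (7), (8) and (10),

$$P_{yz}(F\ne y)\le e^{-d\eta(z)}\Big(e^{-\delta d}+e^{\delta d}\,Q(\text{the norm test outputs }-y)\Big).$$

When $z_1=r_0$, the mean of $S_\perp/d$ under $Q$ has norm $|A_y|+o(1)$. By continuity and the analogue of (6) for $Q$, there are $\delta',c>0$ such that the last probability is at most $Ce^{-cd}$ whenever $z_1\le r_0+\delta'$.

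For $z_1>r_0+\delta'$, strict monotonicity of (10) gives $\eta(z)\ge I(r_0)+c$, after decreasing $c$. Neither constant depends on $\delta$. Taking $\delta=c/2$ gives $\xi(F)\le Ce^{-d(I(r_0)+c/2)}$, which proves case II.

### G.3 Size of the Jump

Fix $r$ and $\delta\in(0,1)$. We first construct an even, bounded, Lipschitz map $\Lambda:\mathbb R^m\to\mathbb R^m$, independent of $h$, such that

$$\Big\|\int\Lambda(x)\varphi(x-z)\,dx-z\Big\|\le\delta r\qquad\text{for all }z\in K.\tag{14}$$

The map $z\mapsto\operatorname{sgn}(z_1)z$ is even and continuous on the compact set $K\cup-K$. By the Weierstrass theorem and symmetrization, an even polynomial map approximates it within $\delta r/2$. Gaussian convolution is a bijection on even polynomials, because it preserves their leading terms. Take the preimage and multiply it by an even smooth cutoff that equals one on a large enough ball. This gives (14).

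Now set

$$g(x)=x+\theta\Lambda(x),\qquad F=\operatorname{sgn}\Big(\Big\|\sum_ug(X_u)\Big\|-d\theta r\Big).$$

Since $\Lambda$ is even, the mean of the sum under $P_{yz}$ is within $\delta d\theta r$ of $(1+y)\,d\theta z$. An error therefore requires a deviation of norm at least $(1-\delta)d\theta r$. For some $e$ in a fixed $\delta$-net of the unit sphere, the deviation in direction $e$ is then at least $(1-\delta)^2d\theta r$.

As $\theta\to0$, the variables $\zeta=e^\top g(X_u)$ are uniformly sub-Gaussian, and $\mathbb E\zeta^2\le1+r^2+O(\theta)$. Apply (6) with $\lambda=(1-\delta)^2\theta r/(1+r^2)$ and take a union bound over the net. This gives

$$\liminf\frac{\mathcal E(F)}d\ge\big((1-\delta)^4-O(\theta)\big)\frac{\theta^2r^2}{2(1+r^2)} .$$

By (2), the right side is at least $\big((1-\delta)^4(1+r^2)^{-2}-O(\theta)\big)I(r)$. Choose $\delta$ and $r$ small, and then $h$ small. This proves case III. ∎
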